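# Latent heat and the sample complexity of convergence in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models trained on disjoint data sets often turn the same random seed into the same image. For linear models of Gaussian data, Maillard and Goldt showed that this convergence sets in when the number of samples $n$ is proportional to the dimension $d$. We study nonlinear models and non-Gaussian data. We allow any distribution with a Gaussian noise floor, bounded covariance and mild moment conditions, and we assume that its orientation is unknown or that the learner commutes with rotations. We first bound convergence by the harmonic spectrum of the generator, for every architecture. We then show that first-order phase transitions obstruct convergence. If the denoising error has jumps of total height $\ell$ as a function of the noise level, no learner can reproduce the exact stochastic diffusion sampler to mean-square error below $\ell$ per coordinate from $O(d)$ samples. For a Gaussian mixture with exponentially many random components we obtain the limit exactly. When only the orientation is unknown, this distribution can be learnt once $n\gg d$. Yet for every learner that reproduces the joint law of seed and image, two independently trained copies have overlap $1-\ell+o(1)$ throughout $n=o(d^2)$. The quadratic scale is optimal up to a logarithm: with only the orientation unknown, $n\gg d^2\log d$ samples allow such a learner to converge on every distribution in our class.

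## 1 Introduction

Kadkhodaie, Guth, Simoncelli and Mallat [1] proposed a test for generalisation in generative models. One trains two diffusion models on disjoint data sets, runs both from the same seed, and compares the images. With enough data the images nearly coincide, and similar agreement has been observed across architectures [2]. Maillard and Goldt [3] asked how much data this convergence requires and what it says about the learnt distribution. For linear generators and Gaussian data, they found that the overlap $q$ between the two images rises to one in the regime $n\asymp d$, together with the decay of the Kullback–Leibler divergence per dimension. They left open whether this picture survives for nonlinear models and non-Gaussian data.

Earlier theory of same-seed agreement treats linear denoisers [3, 4], sufficiently regular targets [5], or the exact score of the training set [6]. Non-Gaussian data bring a further phenomenon: the optimal denoising error can jump as the noise level varies. Ghio et al. [7] used methods from statistical physics to identify such first-order transitions as a *computational* obstacle to sampling. The collapse transition of Biroli et al. [8] is closely related, and Yu and Zadik [9] connect discontinuities of the estimation error to the failure of stable estimators. El Alaoui, Montanari and Sellke [10] ruled out stable samplers for spin glasses whose Gibbs measure is itself unstable. In our problem the distribution depends continuously on the unknown parameter and computation is unrestricted. The instability lies in the map from seed to image.

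Here we show that first-order transitions are also a *statistical* obstacle to convergence. In Section 2 we bound the overlap of any rotation-equivariant learner by the harmonic spectrum of its generator. In Section 3 we prove our central result: the variance that a diffusion sampler creates at first-order transitions lies at unbounded harmonic degree. We call this variance the latent heat. In Section 4 we show that convergence can lag behind generalisation by a factor of $d$. We also solve a model in which the overlap stays at exactly one minus the latent heat over this whole range.

## 2 Convergence in nonlinear generative models

**Data.** Fix $\sigma\in(0,1)$ and $\kappa\ge1$, and let $d\geq4$. Let $\mathcal P$ be the class of laws of $X=X_0+\sigma\xi\in\mathbb R^d$, where $\xi\sim N(0,I)$ is independent of $X_0$, all exponential moments of $X_0$ are finite, and

$$
\mathbb E|X|^2=d,\qquad \mathbb E X_0X_0^\top\preceq\kappa I,\qquad \mathbb E|X_0|^4\le\kappa^2d^2 .
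$$

We assume no independence, log-concavity or low-dimensional structure. As in [3], the load is $\gamma=n/d$.

**Generators.** The seed $B$ is a standard Gaussian vector or a Brownian motion in $\mathbb R^d$. A generator is a square-integrable function $G(B)\in\mathbb R^d$. Generators form a Hilbert space with norm $\|G\|^2=\mathbb E|G|^2/d$, and we use the same norm for other random vectors. A learner is any randomised map from a data set $\mathcal D$ to a generator $G_{\mathcal D}$, with $0<\mathbb E\|G_{\mathcal D}\|^2<\infty$. For two independently trained copies, the overlap is

$$
q=\frac{\mathbb E\langle G^{(0)},G^{(1)}\rangle}{\mathbb E\|G^{(0)}\|^2}
=1-\frac{\mathbb E\|G^{(0)}-G^{(1)}\|^2}{2\,\mathbb E\|G^{(0)}\|^2}.
$$

This is the mean-square version of the overlap in [3].

**What the learner knows.** A learner that already knows the distribution converges without data, so a lower bound needs some ignorance. A rotation $R\in SO(d)$ acts on generators by

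$$
(U_RG)(B)=R\,G(R^\top B).
$$

We consider two settings.

- *Equivariant learner.* The generator $G_{R\mathcal D}$ has the same law as $U_RG_{\mathcal D}$ for every $R$. Examples are the linear model of [3], diffusion models with rotation-invariant kernels, and fully connected denoisers with isotropic initialisation trained by plain stochastic gradient descent.
- *Unknown orientation.* The learner is arbitrary and may know $P$. Both data sets come from the law $P_O$ of $OX$, where $O$ is a hidden uniformly random rotation. Expectations include $O$.

Rotation symmetry is a classical way to express the absence of a spatial inductive bias in supervised learning [11, 12].

### 2.1 Convergence at load $\gamma$ confines the generator to degrees of order $\gamma$

Let $A_{ij}=e_ie_j^\top-e_je_i^\top$, and let $L_{ij}$ be the derivative of $U_{\exp(sA_{ij})}$ at $s=0$. The operator

$$
\mathcal L=-\frac1d\sum_{i<j}L_{ij}^2
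$$

is non-negative and has pure point spectrum. We call its eigenvalues *degrees*. Write $G_\lambda$ for the component of $G$ of degree $\lambda$, and define the *spectrum* of $G$ as

$$
\mu_G=\sum_\lambda\|G_\lambda\|^2\,\delta_\lambda .
$$

For a vector seed, a generator whose coordinates are spherical harmonics of fixed order $k$ has degrees $k\pm1+o(1)$. The linear generator of [3] has degrees $0$ and $2$. Mass at high degree means sensitivity to small rotations of the seed, in analogy with the noise sensitivity of Boolean functions [13].

**Theorem 1.** *Let $P\in\mathcal P$ and $J=2\kappa/\sigma^2$.*

*(a) Every equivariant learner satisfies*
$$
q\le\frac{1}{\mathbb E\|G_{\mathcal D}\|^2}\;\mathbb E\int\frac{J\gamma}{J\gamma+\lambda}\,\mu_{G_{\mathcal D}}(d\lambda).
$$

*(b) With unknown orientation, every learner and every target generator $G$ satisfy*
$$
\mathbb E\|G_{\mathcal D}-U_OG\|^2\ge\int\frac{\lambda}{J\gamma+\lambda}\,\mu_G(d\lambda).
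$$

*(c) Suppose that $G$ is fixed by every rotation $Q$ preserving $P$, and that some estimator satisfies $\mathbb E\min_Q\|\hat O-OQ\|_{\rm op}^2\le K/\gamma$. Then for each $\Lambda$ the estimator $G_{\mathcal D}=U_{\hat O}\sum_{\lambda\le\Lambda}G_\lambda$ satisfies*
$$
\mathbb E\|G_{\mathcal D}-U_OG\|^2\le\mu_G((\Lambda,\infty))+10K\Lambda^2\|G\|^2/\gamma .
$$

The proof is in Appendix A. Part (a) describes what convergence certifies: an equivariant learner with $q$ close to one has almost all its variance at degrees $O(\gamma)$.

Parts (b) and (c) match when $K$ and $\|G\|$ stay bounded as $d$ grows. In that case, taking $d\to\infty$ and then $\gamma\to\infty$, the optimal error equals the spectral mass of the target that escapes to infinity. We next identify a source of such mass.

## 3 First-order transitions obstruct convergence at linear sample complexity

### 3.1 The diffusion sampler and its latent heat

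From now on the seed is a Brownian motion. We write the continuous-time stochastic diffusion sampler with the signal-to-noise ratio $t$ as time [14]. Let $y_t=tX+W_t$, where $W$ is an independent Brownian motion, and let $m_t=m(y_t,t)=\mathbb E[X\mid y_t]$ be the optimal denoiser. Then

$$
dy_t=m(y_t,t)\,dt+dB_t,\qquad y_0=0, \tag{1}
$$

for a Brownian motion $B$. Finite exponential moments make the drift locally Lipschitz, so $B$ determines $y$. The *exact sampler* is $G^\star(B)=\lim_{t\to\infty}m_t=X$. The exact sampler of $P_O$ is $U_OG^\star$.

The denoising error $e_d(t)=\|X-m_t\|^2$ is non-increasing. Since $m_t$ is a martingale, $e_d(a)-e_d(b)$ is the variance that the sampler creates between times $a$ and $b$. Suppose that $e_d\to e$ at the continuity points of a non-increasing function $e$ on $(0,\infty)$, as always happens along a subsequence. A jump of $e$ at a positive time is a first-order transition. We define the **latent heat** as

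$$
\ell=\sum_{t>0}\big[e(t-)-e(t+)\big]\in[0,1].
$$

### 3.2 The latent heat lies at unbounded degree

**Theorem 2.** *Consider any sequence of distributions on $\mathbb R^d$ with $\mathbb E|X|^2=d$ and all exponential moments finite.*

*(a) If the denoising errors converge to a curve with latent heat $\ell$, then for every fixed $\Lambda$,*
$$
\limsup_{d\to\infty}\ \mu_{G^\star}([0,\Lambda])\le1-\ell .
$$

*(b) If $\operatorname{Cov}(X\mid y_t=y)\preceq\chi I$ for all $t$, $y$ and $d$, then $\sup_d\mu_{G^\star}((\Lambda,\infty))\to0$ as $\Lambda\to\infty$.*

Part (a) uses only the scalar curve $e$. It needs no description of the phases on either side of a transition.

The idea is as follows. Just before a jump, the denoiser hardly moves, so the increments of the seed act as an ordinary noisy observation of the final image. A small random rotation lowers the signal-to-noise ratio of that observation. An observer of the rotated seed therefore stays on the uninformative side of the transition. The main difficulty is that this observer sees a whole continuous path, and the rest of the path might help to undo the rotation. In Appendix B we show that it supplies too little information to do so.

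**Corollary 3.** *Let $P\in\mathcal P$ and $n=O(d)$.*

*(a) If $P$ has latent heat $\ell$ and unknown orientation, every learner satisfies*
$$
\mathbb E\|G_{\mathcal D}-U_OG^\star\|^2\ge\ell-o(1).
$$

*(b) Suppose that an equivariant learner returns the exact sampler of a learnt distribution satisfying the moment assumptions of Theorem 2. Suppose also that the denoising error of the learnt distribution converges in probability to a deterministic curve with latent heat $\ell$. Then $q\le1-\ell+o(1)$.*

Neither bound improves when the constant in $n=O(d)$ is increased. This contrasts with the linear theory, in which $q\to1$ as $\gamma\to\infty$.

## 4 Convergence can lag behind generalisation by a factor of the dimension

Two models could agree with each other without agreeing with the exact sampler. To cover this possibility, we now ask only that the learnt model resemble the exact sampler in distribution. Let $\mathcal W_T$ be the quadratic Wasserstein distance between laws of seed–image pairs $(B,x)$, for the squared cost

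$$
\sup_{t\le T}|B_t-B'_t|^2+|x-x'|^2 .
$$

With unknown orientation, we call a sequence of learners **faithful** if, for every fixed $T$,

$$
\mathbb E\,\mathcal W_T^2\Big(\operatorname{Law}\big(B,G_{\mathcal D}(B)\big),\ \operatorname{Law}\big(B,U_OG^\star(B)\big)\Big)=o(d).
$$

Both laws are conditional on $O$ and on the trained generator. A faithful learner produces nearly the right distribution, with nearly the right statistical relation between image and seed. It may have any architecture and need not be equivariant.

### 4.1 Linear data suffice for the denoiser, and nearly quadratic data for convergence

**Theorem 4.** *Let $P\in\mathcal P$ be known up to its orientation.*

*(a) For $\gamma\ge1$ there is an estimator $\hat P$, with denoiser $\hat m$, such that for noisy observations $y_t$ of a fresh sample from $P_O$,*
$$
\frac1{2d}\,\mathbb E\int_0^\infty|\hat m(y_t,t)-m_t|^2\,dt\le\frac1d\,\mathbb E\,\mathrm{KL}(P_O\|\hat P)\le\frac{C_\sigma\log(2+\gamma)}{\gamma}.
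$$

*(b) If $n/(d^2\log d)\to\infty$, some faithful learner has $q\to1$.*

Part (a) applies the method of Yang and Barron [15]. Part (b) combines it with correlated sampling [16], and its generator does not simply integrate (1). We make no claim of computational efficiency for either learner.

### 4.2 Clustered data require quadratic sample complexity

**Theorem 5.** *Let $P\in\mathcal P$ have unknown orientation. Suppose that the values of $X_0$ have norm at most $\sqrt{\kappa d}$ and are more than $8\sigma\sqrt d$ apart, and that $X_0$ has entropy at least $\alpha d$ for a fixed $\alpha>0$. If $n=o(d^2)$, every faithful learner satisfies*
$$
\limsup_{d\to\infty}q\le1-c
$$
*for a constant $c=c(\alpha,\sigma,\kappa)>0$.*

Theorem 4(b) is therefore optimal up to the logarithm. A related extra factor of dimension appears in replicable statistics, where two runs must return identical estimates [17]. Here we ask only for approximate agreement on one generated image.

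### 4.3 In a random mixture the overlap is exactly one minus the latent heat

Fix $0<\alpha<\log(1/\sigma)$. Draw $\lceil e^{\alpha d}\rceil$ centres independently and uniformly from the sphere of radius $\sqrt{(1-\sigma^2)d}$, and let $X_0$ be uniform over these centres. The learner knows the centres but not the orientation. Expectations now include the centres. Define $t_c$ and $\ell$ by

$$
\frac{1+t_c}{1+\sigma^2t_c}=e^{2\alpha},\qquad
\ell=\frac1{1+t_c}-\frac{\sigma^2}{1+\sigma^2t_c}.
$$

**Theorem 6.** *The following hold for this random mixture.*

*(a) The denoising error converges in probability to $1/(1+t)$ for $t<t_c$, and to $\sigma^2/(1+\sigma^2t)$ for $t>t_c$. Its latent heat is $\ell$.*

*(b) If $n/d\to\infty$, there is a faithful learner that returns the exact sampler of a rotated copy of $P$.*

*(c) If $n=o(d^2)$, every faithful learner satisfies $q\to1-\ell$.*

Part (a) is the known error curve of a capacity-achieving code [18], and we include a short derivation. Together with Theorem 4, the other two parts give the following picture.

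| Number of samples | Distribution and denoiser | Overlap of faithful learners |
|---|---|---|
| $d\ll n\ll d^2$ | learnable with vanishing error per coordinate | tends to $1-\ell$ for all of them |
| $n\gg d^2\log d$ | learnable with vanishing total error | can tend to $1$ |

For small $\alpha$ and $\sigma$, the latent heat is close to one. Two models can then both generalise while producing nearly orthogonal images from the same seed. The proofs of Theorems 4–6 are in Appendix C.

## 5 Discussion: convergence measures the stability of the sampler

For Gaussian data, learning the distribution, the denoiser and the seed-to-image map are nearly the same task. Our results separate the last task from the first two. With only the orientation unknown, linear load controls the divergence per dimension and the denoising loss throughout $\mathcal P$. Agreement of samples also depends on the spectrum of the sampler.

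Maillard and Goldt showed that a large overlap can coexist with a missed latent direction. Theorem 6 shows that the test can also mislead in the opposite direction, since accurate models can have a small overlap. For the random mixture with $n=o(d^2)$, an overlap tending to one would even prove that the learner is not faithful.

These results do not restrict a convolutional network working in the pixel basis, which is neither rotation-equivariant nor ignorant of the orientation of its data. They measure what convergence costs without that prior knowledge.

## 6 Concluding perspectives

Several questions remain open. Theorem 2 does not decide the case of a continuous limiting error with unbounded posterior covariances. Its proof uses the martingale structure of the stochastic sampler and does not cover the deterministic probability flow. The bounded-covariance assumption excludes strongly anisotropic power-law spectra. Finally, we have not determined the optimal overlap of the random mixture between $n\asymp d^2$ and $n\asymp d^2\log d$.

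# SUPPLEMENTAL MATERIAL

## A Convergence and the spectrum of the generator

Write $\partial_{ij}$ for differentiation along $O\mapsto e^{sA_{ij}}O$ at $s=0$, and $\mathbb E_O$ for expectation under data from $P_O$.

**Lemma A.1 (Cramér–Rao bound).** *If $\Phi(\mathcal D)$ is a Hilbert-space-valued statistic with $\sup_O\mathbb E_O\|\Phi\|^2<\infty$, then*
$$
\sum_{i<j}\|\partial_{ij}\mathbb E_O\Phi\|^2\le nJ\,\mathbb E_O\|\Phi-\mathbb E_O\Phi\|^2 .
$$

*Proof.* A sample can be written as $x=OX_0+\sigma\xi$. This mixture of Gaussian location families is differentiable in quadratic mean. Its score in the direction $A=\sum_{i<j}a_{ij}A_{ij}$ is $\sigma^{-1}\mathbb E[\xi\cdot AOX_0\mid x]$, with variance at most
$$
\sigma^{-2}\,\mathbb E|AOX_0|^2\le\kappa\sigma^{-2}\|A\|_F^2=J\sum_{i<j}a_{ij}^2 .
$$
The scores $s_{ij}$ of the whole data set therefore have covariance matrix at most $nJ\,I$. For scalar $\Phi$, we have $\partial_{ij}\mathbb E_O\Phi=\operatorname{Cov}(\Phi,s_{ij})$, and the claim follows from Cauchy–Schwarz. For general $\Phi$, sum over an orthonormal basis. ∎

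**Proof of Theorem 1.** (a) The operator $\mathcal L$ is a multiple of the Casimir operator, so its eigenprojections commute with every $U_R$. Let $\bar G=\mathbb E_IG_{\mathcal D}$. Equivariance gives $\mathbb E_O(G_{\mathcal D})_\lambda=U_O\bar G_\lambda$. For $\Phi=(G_{\mathcal D})_\lambda$, the left side of Lemma A.1 at $O=I$ equals $d\lambda\|\bar G_\lambda\|^2$. Hence
$$
\Big(1+\frac{\lambda}{J\gamma}\Big)\|\bar G_\lambda\|^2\le\mathbb E\|(G_{\mathcal D})_\lambda\|^2. \tag{A.1}
$$
Divide by the prefactor and sum over $\lambda$, using $\mathbb E\langle G^{(0)},G^{(1)}\rangle=\|\bar G\|^2$.

(b) The optimal estimator is the posterior mean $\mathbb E[U_OG\mid\mathcal D]$. It is equivariant, so we may compute its error at $O=I$. By (A.1), degree $\lambda$ contributes at least
$$
\|G_\lambda\|^2-2\langle\bar G_\lambda,G_\lambda\rangle+\Big(1+\frac\lambda{J\gamma}\Big)\|\bar G_\lambda\|^2\ge\frac{\lambda}{J\gamma+\lambda}\|G_\lambda\|^2 .
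$$

(c) Consider an irreducible representation of $SO(d)$ with integer highest weight $k_1\ge\dots\ge|k_r|$, where $r=\lfloor d/2\rfloor$. The formula for its Casimir eigenvalue and Chebyshev's sum inequality give
$$
d\lambda=\sum_ik_i(k_i+d-2i)\ge\sum_i|k_i|(d-2i+1)\ge\frac d2\sum_i|k_i| .
$$
All its weights thus have $\ell^1$-norm at most $2\lambda$. The rotation angles of $R$ are at most $\frac\pi2\|R-I\|_{\rm op}$, so $\|U_R-I\|\le\pi\lambda\|R-I\|_{\rm op}$ on this representation. Apply this with $R=(OQ)^\top\hat O$ to the degrees $\lambda\le\Lambda$. The discarded degrees contribute $\mu_G((\Lambda,\infty))$. ∎

## B Latent heat

We use the following standard facts. The identity of [19] gives $I(X;y_t)=\frac d2\int_0^te_d$. With $C_t=\operatorname{Cov}(X\mid y_t)$, we have $dm_t=C_t\,dB_t$ and $dB_t=dW_t+(X-m_t)\,dt$. Linear estimation gives $e_d(t)\le1/(1+t)$. Finally, a law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to $N(0,I)$.

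### B.1 A small random rotation

Fix $\eta\in(0,1]$. Let $\beta$ be a Brownian motion in $\mathbb R^d$ started from $N(0,I)$, and put $\tau=\int_0^\eta|\beta_s|^{-2}ds$. Independently, let $\Omega_s=\sum_{i<j}\Omega_s^{ij}A_{ij}$, where the $\Omega^{ij}$ are independent standard Brownian motions. Solve the Stratonovich equation $dR_s=(\circ\,d\Omega_s)R_s$ with $R_0=I$, and set $R=R_\tau$.

**Lemma B.1.**

*(i) $\mathbb EU_R=\varphi(\mathcal L)$ with $\varphi(\lambda)\ge e^{-\eta\lambda}$. Moreover, $\mathbb E|Rx-x|^2\le2\eta|x|^2$ for all $x$.*

*(ii) For a unit vector $\omega$, the vector $R\omega$ has the law of the direction of $\rho\omega+\sqrt\eta\,\xi$. Here $\rho\sim\chi_d$ and $\xi\sim N(0,I)$ are independent.*

*(iii) If $\omega$ is uniform on the sphere and independent of $(Z,\Omega,\tau)$, then*
$$
I(R\omega;Z\mid\omega)\le C\log d+\frac2d\,I(Z;\Omega\mid\tau).
$$

*Proof.* (i) We have $\mathbb E\tau=\log(1+\eta)/(d-2)$ and $\mathbb EU_{R_s}=e^{-sd\mathcal L/2}$. Jensen's inequality gives the bound on $\varphi$. The second bound follows from $\mathbb ER_s=e^{-(d-1)s/2}I$.

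(ii) The process $R_s\omega$ is Brownian motion on the sphere. The claim is the skew-product decomposition of Euclidean Brownian motion started at $\rho\omega$.

(iii) By the chain rule,
$$
I(R\omega;Z\mid\omega)\le I(R\omega;\tau\mid\omega)+I(R\omega;Z\mid\omega,\tau).
$$
For the first term, round $\tau$ up to a multiple $\hat\tau$ of $\eta/d^2$. The integer $d^2\hat\tau/\eta$ has mean $O(d)$, and hence entropy $O(\log d)$. The Li–Yau inequality [20] states that the spherical heat kernel satisfies $\partial_s\log p_s\ge-(d-1)/(2s)$. Therefore
$$
\mathrm{KL}(p_\tau\|p_{\hat\tau})\le\frac d2\log\frac{\hat\tau}{\tau}\le\frac{\eta}{2d\tau}.
$$
By Cauchy–Schwarz, $\mathbb E\tau^{-1}\le\eta^{-2}\int_0^\eta\mathbb E|\beta_s|^2ds\le2d/\eta$. The first term is at most the entropy of $\hat\tau$ plus $\mathbb E\,\mathrm{KL}(p_\tau\|p_{\hat\tau})$, which is $O(\log d)$.

For the second term we use an argument in the spirit of Lehec's proof of the spherical Brascamp–Lieb inequality [22]. It relies on two facts [21]. Brownian motion with an adapted drift $a$ has relative entropy at most $\frac12\mathbb E\int|a|^2$ with respect to Wiener measure. Conversely, every law of finite relative entropy has such a representation with equality.

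Conditionally on $(Z,\tau)$, we can thus write $d\Omega_s=d\tilde\Omega_s+a_s\,ds$. Here $\tilde\Omega$ is Brownian, $a_s$ is antisymmetric and adapted, and
$$
\tfrac14\,\mathbb E\int_0^\tau\|a_s\|_F^2\,ds\le I(Z;\Omega\mid\tau).
$$
The equation for $v_s=R_s\omega$ is unchanged if we replace $a_s$ by $(a_sv_s)v_s^\top-v_s(a_sv_s)^\top$. The coordinates of this matrix in the basis $(A_{ij})$ have squared norm $|a_sv_s|^2$. Data processing now gives
$$
I(R\omega;Z\mid\omega,\tau)\le\tfrac12\,\mathbb E\int_0^\tau|a_sR_s\omega|^2ds=\frac1{2d}\,\mathbb E\int_0^\tau\|a_s\|_F^2\,ds,
$$
where the equality uses the independence of $\omega$. ∎

### B.2 A rotated seed does not predict the jump

**Lemma B.2.** *Fix $\eta\in(0,1]$ and times $0<s<t_0<t_1<t_2$, and put $h=t_2-t_0$. Suppose that, for all large $d$,*
$$
t_0-s\le\eta^3h,\qquad t_2-t_1\le\eta^3h,\qquad e_d(s)-e_d(t_1)\le\eta^3 .
$$
*Let $F=m_{t_2}-m_{t_1}$, and let $R$ be independent of $B$. Then*
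$$
\|\mathbb E[F\mid RB]\|\le9\sqrt\eta+o(1).
$$

*Proof.* Throughout, $\xi_0,\dots,\xi_3$ are fresh standard Gaussian vectors. The hypotheses imply
$$
\mathcal K:=\int_s^{t_2}\big(e_d(s)-e_d(t)\big)\,dt\le3\eta^3h. \tag{B.1}
$$

We summarise the past by
$$
S=\frac{s}{t_0}\,y_{t_0}+\sqrt{\frac{s(t_0-s)}{t_0}}\;\xi_0 .
$$
The pair $(X,S)$ has the law of $(X,y_s)$. The Gaussian capacity bound gives $I(S;y_{t_0})=O(d)$. Put $m_S=\mathbb E[X\mid S]$ and $\tilde X=X-m_S$.

Next we split the seed. Let $\zeta=(B_{t_2}-B_{t_0})/\sqrt h$ and $\omega=\zeta/|\zeta|$. Let $\Gamma$ consist of $B_{[0,t_0]}$, the Brownian bridge of $B$ on $[t_0,t_2]$, and the scalar $|\zeta|$. Then:

- $(\omega,\Gamma)$ is equivalent to $B_{[0,t_2]}$;
- $\omega$ is uniform and independent of $(S,\Gamma)$;
- the law of $\Gamma$ is rotation invariant, with rotations acting trivially on $|\zeta|$.

Finally, introduce an auxiliary observation
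$$
Y=\sqrt\theta\,\tilde X+\xi_3,\qquad\theta=h-\frac{h}{1+\eta/2}\ge\frac{\eta h}{3},
$$
and define
$$
D(Z)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y\mid Z)\,\|\,N(0,I)\big).
$$
This quantity satisfies
$$
D(Z,Z')=D(Z)+I(Y;Z'\mid Z),\qquad D(Z)\ge\frac{\theta d}{2}\,\|\mathbb E[\tilde X\mid Z]\|^2. \tag{B.2}
$$
Since $I(\omega;R\Gamma\mid S)=0$, the chain rule applied to $I(\omega,R\omega,Y;R\Gamma\mid S)$ yields
$$
D(S,R\omega,R\Gamma)\le D(S,R\omega)+I(R\omega;R\Gamma\mid S,\omega)+I(Y;R\Gamma\mid S,\omega,R\omega). \tag{B.3}
$$
We bound the three terms in turn.

*Step 1: the rotated increment is a weaker observation.* Let $\hat\zeta=\rho\omega$ with a fresh $\rho\sim\chi_d$. Then $\hat\zeta$ is standard Gaussian and independent of $S$, and $\mathbb E|\hat\zeta-\zeta|^2\le2$. We can write
$$
\hat\zeta=\sqrt h\,\tilde X+w-b,\qquad w=\frac{W_{t_2}-W_{t_0}}{\sqrt h},\qquad b=\frac1{\sqrt h}\int_{t_0}^{t_2}(m_t-m_S)\,dt+\zeta-\hat\zeta .
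$$
The Gaussian vector $w$ is independent of $(X,S)$. Since $\|m_t-m_S\|^2=e_d(s)-e_d(t)$ for $t\ge t_0$, we have $\mathbb E|b|^2\le2d\mathcal K+4$.

Set
$$
V_1=\sqrt h\,\tilde X+w+\sqrt{\eta/2}\,\xi_1,\qquad V_2=\sqrt{\eta/2}\,\xi_2-b .
$$
By Lemma B.1(ii), the direction of $V_1+V_2$ has the same joint law with $(S,Y)$ as $R\omega$.

Given $S$, the pair $(V_1,Y)$ is a Gaussian observation of $\tilde X$ with total signal-to-noise ratio $h$. Its expected relative entropy with respect to the corresponding pure noise is
$$
\frac h2\,\mathbb E|\tilde X|^2-I(X;V_1,Y\mid S)=\frac d2\int_s^{s+h}\big(e_d(s)-e_d(t)\big)\,dt\le\frac{d\mathcal K}{2}.
$$
By convexity, the expected relative entropy of $V_2$ given $(S,V_1,Y)$, with respect to $N(0,\frac\eta2I)$, is at most $\mathbb E|b|^2/\eta$. Under these reference laws, $Y$ is standard Gaussian and independent of $(V_1,V_2)$. The chain rule and data processing give
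$$
D(S,R\omega)\le D(S,V_1,V_2)\le\frac{d\mathcal K}2+\frac{2d\mathcal K+4}{\eta}. \tag{B.4}
$$

*Step 2: the rest of the seed reveals little about the action of $R$ on $\omega$.* Rotation invariance makes $R\Gamma$ independent of $(\Omega,\tau)$. Hence
$$
I(S,R\Gamma;\Omega\mid\tau)=I(S;\Omega\mid R\Gamma,\tau)\le I(S;\Gamma,\Omega,\tau)=I(S;y_{t_0})=O(d).
$$
Lemma B.1(iii), with $Z=(S,R\Gamma)$, now gives
$$
I(R\omega;R\Gamma\mid S,\omega)=O(\log d). \tag{B.5}
$$

*Step 3: the rest of the seed reveals little more about the image.* The rotation $R$ is independent of $(X,S,Y,B)$. By data processing, the last term in (B.3) is therefore at most
$$
I(X;\Gamma\mid S,\omega)=\frac d2\int_s^{t_2}e_d-I(X;\hat\zeta\mid S).
$$
Because $\hat\zeta$ is standard Gaussian and independent of $S$,
$$
I(X;\hat\zeta\mid S)\ge\tfrac12\,\mathbb E\big|\mathbb E[\hat\zeta\mid X,S]\big|^2\ge\sqrt h\,\mathbb E[\hat\zeta\cdot\tilde X]-\frac h2\,\mathbb E|\tilde X|^2 .
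$$
The formula for $dB_t$ gives $\sqrt h\,\mathbb E[\zeta\cdot\tilde X]=d\int_{t_0}^{t_2}e_d$. Replacing $\zeta$ by $\hat\zeta$ changes this by at most $\sqrt{2hd}$. Consequently
$$
I(X;\Gamma\mid S,\omega)\le\frac d2(t_0-s)+\frac{d\mathcal K}2+\sqrt{2hd}. \tag{B.6}
$$

*Conclusion.* Combining (B.1) with (B.3)–(B.6) gives
$$
D(S,R\omega,R\Gamma)\le10\eta^2hd+o(d).
$$
By (B.2),
$$
\|\mathbb E[\tilde X\mid RB_{[0,t_2]}]\|^2\le60\eta+o(1).
$$
Now decompose $\tilde X=(X-m_{t_2})+F+(m_{t_1}-m_S)$. The first summand has conditional mean zero, and the last has norm at most $\eta^{3/2}$. The increments of $RB$ after $t_2$ are independent of $(R,B_{[0,t_2]})$, so they do not help to predict $F$. This proves the lemma. ∎

### B.3 Proofs of Theorem 2 and Corollary 3

**Theorem 2(a).** Let $\Pi_\Lambda$ project onto degrees at most $\Lambda$. Since $R$ is independent of $RB$,
$$
(\varphi(\mathcal L)F)(RB)=\mathbb E[RF(B)\mid RB].
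$$
For any $F$ as in Lemma B.2, Lemma B.1(i) therefore gives
$$
\|\Pi_\Lambda F\|\le e^{\eta\Lambda}\big(\|\mathbb E[F\mid RB]\|+\sqrt{2\eta}\big)\le11e^{\eta\Lambda}\sqrt\eta+o(1).
$$

Take $k$ jumps of $e$, with heights $\ell_1,\dots,\ell_k$. Around each jump we can choose continuity points satisfying the hypotheses of Lemma B.2. First take $t_0$ slightly before the jump, using the existence of the left limit of $e$. Then take $s$ close to $t_0$, and take $t_1$ and $t_2$ close to the jump on either side. Choose the resulting intervals to be disjoint.

The increments $F_1,\dots,F_k$ are orthogonal martingale increments of $G^\star$, so
$$
\Big\|G^\star-\sum_jF_j\Big\|^2\le1-\sum_j\ell_j+o(1).
$$
Hence
$$
\limsup_{d\to\infty}\|\Pi_\Lambda G^\star\|\le\Big(1-\sum_{j\le k}\ell_j\Big)^{1/2}+11ke^{\eta\Lambda}\sqrt\eta .
$$
Let $\eta\to0$, and then exhaust the jumps. ∎

**Theorem 2(b).** Let $\delta_t^{ij}$ be the derivative of $y_t$ along $B\mapsto e^{sA_{ij}}B$. It satisfies
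$$
\delta_t^{ij}=A_{ij}B_t+\int_0^tC_u\delta_u^{ij}\,du .
$$
Since $\sum_{i<j}|A_{ij}x|^2=(d-1)|x|^2$, Grönwall's inequality gives
$$
\sum_{i<j}|\delta_T^{ij}|^2\le d\,e^{2\chi T}\sup_{t\le T}|B_t|^2 .
$$
Also $L_{ij}m_T=A_{ij}m_T-C_T\delta_T^{ij}$. By Doob's inequality,
$$
\int\lambda\,\mu_{m_T}(d\lambda)\le2+8\chi^2Te^{2\chi T}.
$$
Markov's inequality and $\|G^\star-m_T\|^2\le1/T$ prove the claim. ∎

**Corollary 3.** For (a), Theorem 1(b) bounds the error below by
$$
\frac{\Lambda}{J\gamma+\Lambda}\,\mu_{G^\star}((\Lambda,\infty)).
$$
For (b), Theorem 1(a) gives
$$
q\le\mathbb E\,\mu_{G_{\mathcal D}}([0,\Lambda])+J\gamma/\Lambda .
$$
In both cases, apply Theorem 2(a) and let $\Lambda\to\infty$. In (b), the theorem is applied along subsequences on which the error curves converge almost surely, and the reverse Fatou lemma passes the bound to expectations. ∎

## C Linear and quadratic sample complexity

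We use two elementary bounds. First, $SO(d)$ has an $\varepsilon$-net in operator norm with at most $(C/\varepsilon)^{d^2}$ points. Second, a uniform direction has cosine at least $x>0$ with a fixed vector with probability at most $(1-x^2)^{(d-1)/2}$. We call the latter the cap bound.

### C.1 Proof of Theorem 4

(a) Convexity of relative entropy gives
$$
\mathrm{KL}(P_O\|P_{O'})\le\frac{d}{2\sigma^2}\|O-O'\|_{\rm op}^2 .
$$
Put a uniform prior on a $\gamma^{-1/2}$-net. Let $\hat P$ be the average of the Bayesian predictive distributions after $0,1,\dots,n$ samples. As in [15], the chain rule and convexity give
$$
\mathbb E\,\mathrm{KL}(P_O\|\hat P)\le\frac{d^2\log(C\sqrt\gamma)}{n+1}+\frac{d}{2\sigma^2\gamma}=:k_d .
$$
By Girsanov's theorem, half the integrated squared difference between the denoisers is the relative entropy between the two laws of the path $y$. By data processing, this is at most $\mathrm{KL}(P_O\|\hat P)$.

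(b) Now $k_d\to0$. Put $\varepsilon=k_d^{1/2}$ and $T=k_d^{-1/4}$. For a distribution $P'$, let $\nu_{P'}$ be the joint law of its exact sample $X$ and the blurred seed
$$
Z=(B+\sqrt\varepsilon B')_{[0,T]},
$$
where $B'$ is an independent Brownian motion. The marginal law of $Z$ does not depend on $P'$.

Given $(X,y)$, the path $Z$ equals $y-\int m\,dt+\sqrt\varepsilon B'$. The chain rule, the Cameron–Martin formula and part (a) therefore give
$$
\mathbb E\,\mathrm{KL}(\nu_{P_O}\|\nu_{\hat P})\le(1+1/\varepsilon)\,k_d\to0 .
$$
By Pinsker's inequality, the two conditional laws of $X$ given $Z$ have vanishing expected total variation distance. Both conditional laws have densities. Indeed, $X$ has a density, and given $X$ the path $Z$ is a scaled Brownian motion with a drift of finite energy.

The learner uses the increments of its seed after time $T$ to generate $B'$ and an independent unit-rate Poisson process of points $(x,a,t)\in\mathbb R^d\times\mathbb R_+^2$. Among the points with $a$ below the density $\nu_{\hat P}(x\mid Z)$, it returns the position $x$ of the point with the smallest $t$. This rule samples exactly from the given density. Its outputs for two densities differ with probability at most twice their total variation distance [16].

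Let $x^\circ$ be the output of the same rule for $\nu_{P_O}$. Each trained copy returns $x^\circ$ with probability tending to one. Since $\hat P$ is a mixture of rotations of $P$, all outputs have fourth moment $O(d^2)$. Hence $\mathbb E|G_{\mathcal D}(B)-x^\circ|^2=o(d)$, and $q\to1$.

Finally, $(Z,x^\circ)$ has law $\nu_{P_O}$. Gluing along this pair couples $(B,x^\circ)$ to an exact seed–image pair $(B^\star,x^\circ)$. Both seeds differ from $Z$ by $\sqrt\varepsilon$ times a Brownian motion, so
$$
\mathbb E\sup_{t\le T}|B_t-B_t^\star|^2\le16\varepsilon Td=o(d).
$$
As $T\to\infty$, the learner is faithful. ∎

### C.2 Two learners rarely select the same aligned centre

**Lemma C.1.** *Let $P\in\mathcal P$ have unknown orientation. Let $\mathcal C$ be a set of points of norm at most $\sqrt{\kappa d}$ that are more than $4\delta\sqrt d$ apart. Fix a unit vector $w$ and $a>0$. For any statistic $u(\mathcal D)\in\mathbb R^d$,*
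$$
\Pr\Big(\exists c\in\mathcal C:\ w\cdot Oc\ge2a\sqrt d,\ \ |u(\mathcal D^{(b)})-Oc|\le\delta\sqrt d\ \text{ for }b=0,1\Big)\le\frac{C(n+1)}{d^2},
$$
*where $C$ depends only on $\sigma,\kappa,\delta,a$.*

*Proof.* Let $\psi(x)=\min\{1,(2-x)_+\}$, and define
$$
\psi_c(O,\mathcal D)=\psi\Big(\frac{|u(\mathcal D)-Oc|}{\delta\sqrt d}\Big)\,\psi\Big(3-\frac{w\cdot Oc}{a\sqrt d}\Big),\qquad
f_c(O)=\mathbb E_O\,\psi_c(O,\mathcal D).
$$
The two runs are independent given $O$, so the probability in question is at most $\sum_c\mathbb Ef_c^2$.

For each $(O,\mathcal D)$, at most one $\psi_c$ is non-zero. The derivative of $f_c$ has two parts. We bound the part coming from the law of the data by applying Lemma A.1 to the vector $(\psi_c)_c$, whose norm is at most one. We bound the part coming from the explicit dependence on $O$ by using $\sum_{i<j}(x\cdot A_{ij}x')^2\le|x|^2|x'|^2$. This gives
$$
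\sum_c\sum_{i<j}(\partial_{ij}f_c)^2\le2nJ+2\kappa(1/\delta+1/a)^2 .
$$

Haar measure on $SO(d)$ satisfies the logarithmic Sobolev inequality [23]
$$
\operatorname{Ent}(f^2)\le\frac Cd\,\mathbb E\sum_{i<j}(\partial_{ij}f)^2 .
$$
Each $f_c$ is supported on $\{w\cdot Oc\ge a\sqrt d\}$, which has measure at most $e^{-a^2(d-1)/(2\kappa)}$ by the cap bound. Jensen's inequality then gives
$$
\operatorname{Ent}(f_c^2)\ge\frac{a^2(d-1)}{2\kappa}\,\mathbb Ef_c^2 .
$$
Summing over $c$ and combining the last three inequalities proves the lemma. ∎

**Proof of Theorem 5.** We first show that the exact sampler selects a centre $c=X_0$ aligned with its seed. We have $\mathbb E[X\mid c,y_t]=(c+\sigma^2y_t)/(1+\sigma^2t)$, and $y_t$ observes $c$ at signal-to-noise ratio $t/(1+\sigma^2t)$. With $v(t)=\mathbb E|c-\mathbb E[c\mid y_t]|^2$, it follows that
$$
\mathbb E[c\cdot B_T]=\int_0^T\frac{v(t)}{1+\sigma^2t}\,dt\ge\int_0^T\frac{v(t)}{(1+\sigma^2t)^2}\,dt=2I(c;y_T).
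$$

Take $T=\sigma^{-2}$. Then $y_T/T-c\sim N(0,2\sigma^2I)$, so nearest-centre decoding succeeds with probability tending to one. A volume bound shows that there are $e^{O(d)}$ centres. Fano's inequality therefore gives $\mathbb E[c\cdot B_T]\ge\alpha d$ for large $d$. Since $\mathbb E(c\cdot B_T)^2\le\kappa Td^2$, the Paley–Zygmund inequality gives
$$
\Pr(c\cdot B_T\ge\alpha d/2)\ge p:=\frac{\alpha^2}{4\kappa T}.
$$

Let $w=B_T/|B_T|$. By faithfulness, each trained copy lands within $2\sigma\sqrt d$ of a rotated centre with probability $1-o(1)$. With probability at least $p-o(1)$, the centre of the first copy also satisfies $w\cdot Oc\ge\alpha\sqrt d/(5\sqrt T)$.

Apply Lemma C.1 conditionally on $B$, with $u(\mathcal D)=G_{\mathcal D}(B)$ and $\delta=2\sigma$. Since $n=o(d^2)$, the two centres differ with probability at least $p-o(1)$. On that event, the images are at least $4\sigma\sqrt d$ apart. Faithfulness also gives $\mathbb E\|G_{\mathcal D}\|^2\to1$, so $1-q\ge8\sigma^2p-o(1)$. ∎

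### C.3 Proof of Theorem 6

Let $M=\lceil e^{\alpha d}\rceil$. The second-moment matrix of the centres differs from $(1-\sigma^2)I$ by at most $d^2/M$ in expected squared Frobenius norm. With probability tending to one, therefore, $P\in\mathcal P$ with $\kappa=2$. By the cap bound and a union bound, with probability tending to one the centres are also more than $4\delta\sqrt d$ apart, for some $\delta=\delta(\alpha,\sigma)>0$.

**(a) The denoising error.** For $t>t_c$, the rate $\alpha$ is below the capacity $\frac12\log\frac{1+t}{1+\sigma^2t}$ of the channel from the centre $c$ to $y_t$. Random spherical codes below capacity have vanishing decoding error [24]. Hence
$$
e_d(t)\to\frac{\sigma^2}{1+\sigma^2t},\qquad\frac1dI(X;y_t)\to\alpha+\frac12\log(1+\sigma^2t).
$$
Letting $t\downarrow t_c$ gives $\int_0^{t_c}e_d\to\log(1+t_c)$. Since $e_d$ is monotone and $e_d(t)\le1/(1+t)$, this forces $e_d(t)\to1/(1+t)$ for $t<t_c$.

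**(b) Learning the orientation.** Put $r_*=\sqrt{1-\sigma^2}$. Because $\alpha<\log(1/\sigma)$, all sufficiently small $\varepsilon>0$ satisfy
$$
1-(r_*-2\varepsilon)^2<e^{-2\alpha}.
$$
We use $N=Kd$ samples, with an integer $K$ to be chosen. Their labels are distinct with probability tending to one. We condition on this event and write the samples as $Ox_j$, where $x_j=c_j+\sigma\xi_j$ for $j\le N$.

Let $\hat O$ be any rotation such that every sample has cosine at least $r_*-\varepsilon$ with some rotated centre $\hat Oc$. Take $\hat O=I$ if there is none. The true orientation qualifies with probability tending to one.

For a fixed rotation $R$, call an index $j$:

- *confused* if $\cos(Rx_j,c_k)\ge r_*-2\varepsilon$ for some $k\ne j$;
- *atypical* if $|\cos(Rx_j,c_j)-r_*\operatorname{tr}R/d|>\varepsilon$.

Indices are atypical independently. By concentration of measure, each is atypical with probability at most $e^{-c_0d}$, for some $c_0>0$ and all large $d$.

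Suppose that at least $N/2$ indices are confused, and draw an arrow from each of them to one witness $k$. A loopless graph of out-degree at most one is 3-colourable. Hence some set of at least $N/6$ confused indices has all its witnesses outside the set.

Fix a candidate set and condition on the centres outside it. The vectors $x_j$ in the set are independent and isotropic. Each has an outside witness with probability at most
$$
M\big(1-(r_*-2\varepsilon)^2\big)^{(d-1)/2}\le e^{-c_0d},
$$
after decreasing $c_0$ if necessary. A union bound over sets shows that the probability that every index is confused or atypical is at most $2^{N+1}e^{-c_0dN/6}$.

For large $K$, this bound survives a union bound over an $\varepsilon$-net. Let $R$ be the net point nearest to $\hat O^\top O$, and take an index $j$ that is neither confused nor atypical. The definition of $\hat O$ forces $\cos(Rx_j,c_j)\ge r_*-2\varepsilon$. Hence $\operatorname{tr}R/d\ge1-3\varepsilon/r_*$, and $\|\hat O-O\|_F^2=O(\varepsilon d)$.

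If $n/d\to\infty$, we may let $\varepsilon\to0$ slowly and obtain $\mathbb E\|\hat O-O\|_F^2=o(d)$. Return the generator $U_{\hat O}G^\star$. Couple $(\hat OB,\hat OG^\star(B))$ with $(OB,OG^\star(B))$. When $P\in\mathcal P$ with $\kappa=2$, this coupling costs at most $(4T+3)\|\hat O-O\|_F^2$. It costs $O_T(d)$ for every choice of centres. The learner is therefore faithful.

**(c) The value of the overlap.** Let $e$ be the limiting curve from (a), and define two linear functions of the seed:
$$
G_0=\int_0^\infty e(t)\,dB_t,\qquad g=\int_0^{t_c}e(t)\,dB_t .
$$
Away from $t_c$ we have $-e'=e^2$. Consequently $\|G_0\|^2=1-\ell$ and $\|g\|^2=t_c/(1+t_c)$.

*Step 1: the form of the exact sampler.* Itô's isometry and $\mathbb E\operatorname{tr}C_t=d\,e_d(t)$ give
$$
\Big\|m_b-m_a-\int_a^be_d\,dB\Big\|^2=e_d(a)-e_d(b)-\int_a^be_d^2 .
$$
For $t_1<t_c<t_2$, the right side tends to zero on $[0,t_1]$ and on $[t_2,\infty)$. Also $\|m_0\|\to0$.

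By (a), the linear estimator is asymptotically optimal at $t_1$, and knowing $c$ gives no asymptotic gain at $t_2$. Thus, with errors measured in $\|\cdot\|$,
$$
m_{t_1}=\frac{y_{t_1}}{1+t_1}+o(1),\qquad m_{t_2}=\frac{c+\sigma^2y_{t_2}}{1+\sigma^2t_2}+o(1).
$$
Let $t_1,t_2\to t_c$ after $d\to\infty$. Then $m_{t_1}$ approaches $g$, and both $y_{t_1}$ and $y_{t_2}$ approach $(1+t_c)g$. We obtain
$$
X=G_0+\frac{c-(1-\sigma^2)g}{1+\sigma^2t_c}+o(1). \tag{C.1}
$$
Moreover, $\langle X,\int f\,dB\rangle=\int fe_d$ for every deterministic square-integrable $f$.

*Step 2: transfer to a faithful learner.* Both $G_0$ and $g$ can be approximated in norm, uniformly in $d$, by finite linear combinations of values of $B$. Faithfulness therefore transfers (C.1), and the limiting inner products with $G_0$ and $g$, to each trained copy. There are centres $c^{(0)},c^{(1)}$ such that
$$
G^{(b)}=G_0+F^{(b)}+o(1),\qquad F^{(b)}=\frac{Oc^{(b)}-(1-\sigma^2)g}{1+\sigma^2t_c},
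$$
with $\mathbb E\langle F^{(b)},G_0\rangle\to0$ and $\mathbb E\langle F^{(b)},g\rangle\to0$. Since $\mathbb E\|G^{(b)}\|^2\to1$,
$$
q=1-\ell+\mathbb E\langle F^{(0)},F^{(1)}\rangle+o(1). \tag{C.2}
$$

*Step 3: both centres are nearly maximally aligned with $g$.* The quantity $|g|^2/d$ concentrates. The relation $\mathbb E\langle F^{(b)},g\rangle\to0$ therefore says that
$$
\mathbb E\cos(Oc^{(b)},g)\to r:=\sqrt{\frac{(1-\sigma^2)t_c}{1+t_c}}=\sqrt{1-e^{-2\alpha}} .
$$
The vector $g$ is independent of $O$ and of the centres. By the cap bound, the largest cosine over all centres is at most $r+o(1)$ in probability. Hence $\cos(Oc^{(b)},g)\to r$ in probability. In particular, the component of $F^{(b)}$ along $g$ is $o(\sqrt d)$.

For small $\varepsilon>0$, the cap bound also shows that, with probability tending to one, at most $e^{C\varepsilon d}$ centres have cosine at least $r-\varepsilon$. Given the cosines, their directions orthogonal to $g$ are independent and uniform. A further union bound shows that any two of these directions have inner product at most $C'\sqrt\varepsilon$ in absolute value. On the event $c^{(0)}\ne c^{(1)}$, therefore, $F^{(0)}\cdot F^{(1)}/d\to0$ in probability.

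*Step 4: the centres differ.* Condition on the seed and the centres, and apply Lemma C.1 with
$$
u(\mathcal D)=(1+\sigma^2t_c)\big(G_{\mathcal D}(B)-G_0\big)+(1-\sigma^2)g,\qquad w=\frac g{|g|},\qquad a=\frac{r\sqrt{1-\sigma^2}}4 .
$$
By Steps 2 and 3, with probability tending to one,
$$
|u(\mathcal D^{(b)})-Oc^{(b)}|\le\delta\sqrt d\quad\text{and}\quad w\cdot Oc^{(b)}\ge2a\sqrt d\qquad(b=0,1).
$$
Since $n=o(d^2)$, the lemma gives $\Pr(c^{(0)}=c^{(1)})\to0$.

Thus $F^{(0)}\cdot F^{(1)}/d\to0$ in probability. These variables are uniformly integrable because $|F^{(b)}|\le\sqrt d+|g|$. Equation (C.2) now gives $q\to1-\ell$. ∎
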